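# Decentralized Control of Finite Teams with Bounded Coupling Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon decentralized stochastic control with any number of agents, perfect recall, and finite state, action and observation sets. Dave, Venkatesh and Malikopoulos showed that two agents with nested accessible information have optimal strategies whose domains do not grow with time. We replace nestedness by a weaker condition: for each agent, a likelihood matrix between its private information and the rest of the system has bounded rank. Each agent can then run a fixed number of strategy-independent Bayes filters, and a dynamic program yields an optimal strategy, even if every private memory grows and none is shared. Conversely, the rank is a lower bound on the complexity of an agent's best responses when past actions are randomized and the terminal cost is arbitrary. For time-invariant dynamics with $d$ states, we prove a sharp dichotomy. The rank of an agent with $n$ action–observation pairs is either $O_d(n^{d-1})$ for all horizons or grows at least linearly with the horizon. For rational data, the alternative is decidable, in polynomial time for fixed $d$.

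## I. Introduction

In a decentralized stochastic control problem, agents with different information act on one system to minimize a shared cost. Their memories grow with time, and the general finite-horizon problem is NEXP-complete [1]. Structural results counter this growth by replacing memories with information states. Such results are known for several information structures: *(1) partial history sharing* with bounded private information [2]; *(2) conditionally independent subsystems*, where private information can be compressed one agent at a time [3], [4]; and *(3) one-sided or hierarchical sharing*, where agents form beliefs about the beliefs of better informed agents [5]–[7]. In the last class, Dave, Venkatesh and Malikopoulos [5, Theorem 2] treat two agents, the first of whom knows all but a bounded part of the memory of the second. They obtain optimal strategies based on a private belief and a common belief about that belief.

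Beyond these classes, the frameworks of sufficient private information [8] and unilaterally sufficient information [9] give conditions under which a proposed compression is lossless. Histories that induce identical beliefs can also be merged [10], and recent work derives private and common information states for delayed sharing [11]. However, as noted in [12], it is unclear how to find a suitable compression for a general system. To our knowledge, no earlier result decides whether a given team has Bayes-type information states of bounded dimension.

In this paper, we answer this question for strategy-independent linear filters in finite teams, using a quantity that we call the *coupling rank*. Our contributions are as follows.

1. If every agent has bounded coupling rank, then the structural form of [5] holds for any number of agents and without nestedness (Theorems 1 and 2). Theorem 2 of [5] is recovered with a single Bayes filter.
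2. No faithful linear filter, as defined in Section III, has dimension below the coupling rank. A related bound holds for nonlinear statistics that support all best responses under randomized past actions (Theorem 3).
3. For time-invariant dynamics, the coupling rank either obeys an explicit bound or grows at least linearly. For rational data, we can decide which case holds (Theorem 4).

The first part follows [5] in combining the person-by-person and prescription approaches. Our information states, together with the common information, are instances of unilaterally sufficient information [9]. The new element is their general construction. Rank has previously been used to compress the past against the future [13] and to compress sets of policies [14], whereas we take the rank between agents. The closest analogue of our decision problem is the recognizability of synchronous relations [15], which concerns Boolean automata.

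Section II formulates the problem, and Section III derives the structural result. Section IV proves the converse. Section V establishes the dichotomy and the decision procedure, and Section VI concludes.

## II. Problem Formulation

A team of $K\ge2$ agents acts at times $t=0,\dots,T$. The state $X_t$ takes values in a set $\mathcal X$ with $d$ elements, and $X_0$ has distribution $\mu$, written as a row vector. Agent $k$ selects an action $U_t^k$ from a finite set $\mathcal U^k$ of integers. Conditional on the entire past,

$$(X_{t+1},Z_{t+1},Y_{t+1}^{1:K})\sim p_t(\,\cdot\mid X_t,U_t^{1:K}).\tag{1}$$

Here $Z_{t+1}\in\mathcal Z$ is observed by all agents, $Y_{t+1}^k\in\mathcal Y^k$ is observed by agent $k$, and these sets are finite. We write $B_{t+1}^k:=(U_t^k,Y_{t+1}^k)$ and $n_k:=|\mathcal U^k\times\mathcal Y^k|$. The superscript $-k$ refers to all agents other than $k$.

**Definition 1.** The *common information* at time $t$ is $A_t:=Z_{1:t}$. The *private information* of agent $k$ is $L_t^k:=B_{1:t}^k$, and its *memory* is $(A_t,L_t^k)$.

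A control law $g_t^k$ maps the memory of agent $k$ to a distribution on $\mathcal U^k$, and agents randomize independently. A strategy $\boldsymbol g$ collects all control laws.

**Problem 1.** Given $\mu$, the kernels $p_t$ and costs $c_t$, minimize $\mathbb E^{\boldsymbol g}\big[\sum_{t=0}^Tc_t(X_t,U_t^{1:K})\big]$ over all strategies.

**Remark 1.** Bounded communication delays are modeled by including the data in transit in the state. Initial observations are modeled by a preliminary step without cost. Sets that depend on time can be padded to a common size.

We treat realizations $a$ of $A_t$ and $\ell^k$ of $L_t^k$ as words of length $|a|=t$. For $b=(u^k,y^k)_{k=1}^K$, let $P_t(z,b)$ be the $d\times d$ matrix with $(x,x')$ entry $p_t(x',z,y^{1:K}\mid x,u^{1:K})$. For $a=z_{1:t}$ and $\ell=b_{1:t}$, define the row vector

$$F(a,\ell):=\mu P_0(z_1,b_1)\cdots P_{t-1}(z_t,b_t).$$

Let $\chi^k(a,\ell^k)$ be the product of the probabilities that the laws of agent $k$ assign to the actions recorded in $\ell^k$. By (1),

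$$\mathbb P^{\boldsymbol g}(X_t=x,A_t=a,L_t^{1:K}=\ell)=F(a,\ell)[x]\prod_{k=1}^K\chi^k(a,\ell^k).\tag{2}$$

**Definition 2.** The *coupling matrix* $C_a^k$ has rows indexed by $\ell^k$, columns indexed by $(\ell^{-k},x)$, and entries $F(a,\ell)[x]$. The *coupling rank* of agent $k$ is

$$\rho_T^k:=\max_{|a|\le T}\operatorname{rank}C_a^k .$$

The coupling rank depends on neither the costs nor the strategy. The empty word shows that $\rho_T^k\ge1$.

**Remark 2.** The rank can be bounded when no private data are ever shared. Consider a plant with $d_0$ states and a static hidden variable $\Theta$ that specifies which of $K$ redundant controllers is connected to it. Agent $\Theta$ drives the plant and receives noisy measurements. The other agents receive independent noise, and everyone sees a noisy public output. For a plant state $s$,

$$F(a,\ell)[\theta,s]=F^\theta(a,\ell^\theta)[s]\prod_{j\ne\theta}\varepsilon^j(\ell^j),$$

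where $F^\theta$ involves only the plant and agent $\theta$, and $\varepsilon^j$ is the likelihood of the noise. Every column of $C_a^k$ is a multiple of $\varepsilon^k$ or of some $F^k(a,\cdot)[s]$. Hence $\rho_T^k\le d_0+1$ for all $k$ and $T$.

## III. Analysis Using Prescriptions

### A. Analysis for a Single Agent

We first specify the information states that we seek.

**Definition 3.** A *linear filter* of dimension $m$ for agent $k$ consists of a nonnegative row vector $\xi_0\in\mathbb R^m$ and nonnegative $m\times m$ matrices $H_t(z,b^k)$. Its output is

$$\xi(a,\ell^k):=\xi_0H_0(z_1,b_1^k)\cdots H_{t-1}(z_t,b_t^k).$$

The filter is *faithful* if, for each $a$ with $|a|\le T$, there is a real matrix $G_a$ such that row $\ell^k$ of $C_a^k$ equals $\xi(a,\ell^k)G_a$ for every $\ell^k$.

For a faithful filter, a memory with zero output has probability zero by (2). We define the *information state* $\Pi_t^k$, in the probability simplex $\Delta(m)$, as the normalized output. It obeys the Bayes recursion

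$$\Pi_{t+1}^k=\phi_t^k(\Pi_t^k,Z_{t+1},B_{t+1}^k),\qquad \phi_t^k(\pi,z,b^k):=\frac{\pi H_t(z,b^k)}{\|\pi H_t(z,b^k)\|_1}.\tag{3}$$

We give $\phi_t^k$ an arbitrary fixed value when the denominator vanishes.

To construct a filter, choose an integer $r$ and positive weights $q_t^j(b^{-k})$ for $j=1,\dots,r$. Set

$$H_t^j(z,b^k):=\sum_{b^{-k}}q_t^j(b^{-k})P_t(z,b^k,b^{-k}),\qquad H_t:=\operatorname{diag}(H_t^1,\dots,H_t^r),\tag{4}$$

and $\xi_0:=(\mu,\dots,\mu)$. Thus agent $k$ runs $r$ filters for the state, each with its own weighting of the data that it cannot see.

**Theorem 1.** *Let $r\ge\rho_T^k$, and draw the weights in (4) independently and uniformly from $(0,1)$. With probability one, the resulting filter of dimension $rd$ is faithful. If $r\ge\sup_T\rho_T^k$, then almost every draw is faithful for all horizons simultaneously.*

*Proof.* Fix $a$ with $|a|=t\le T$, and let $\Xi_a$ be the matrix with rows $\xi(a,\ell^k)$. Its column $(j,x)$ is

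$$\sum_{\ell^{-k}=b_{1:t}^{-k}}\ \prod_{s=1}^tq_{s-1}^j(b_s^{-k})\ C_a^k[\,\cdot\,,(\ell^{-k},x)].$$

Hence the column space of $\Xi_a$ lies in that of $C_a^k$. Choose a basis of the latter consisting of columns $(\ell_j^{-k},x_j)$, $j=1,\dots,r'$, where $r'\le r$. There is nothing to prove if $r'=0$.

Suppose temporarily that $q_{s-1}^j$ is the indicator of the $s$th letter of $\ell_j^{-k}$. Then $\Xi_a$ contains the chosen basis. Therefore some minor of $\Xi_a$ of order $r'$ is a nonzero polynomial in the weights, and it is almost surely nonzero for the random draw. In that event the two column spaces coincide, so $C_a^k=\Xi_aG_a$ for some $G_a$. Both claims follow because there are only countably many words $a$. ∎

The weights are drawn once, offline, and are then treated as constants. Next, we adapt the argument of [16] to show that a faithful filter supports every best response.

**Lemma 1.** *Fix a faithful filter for agent $k$ and arbitrary strategies for the other agents. There are functions $Q_a(\cdot,u)$, each a minimum of finitely many linear functions, with the following properties. Consider any memory $(a,\ell^k)$ of positive probability, with $|a|=t$ and information state $\pi$.*

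1. *The least conditional expected cost from time $t$ onward that agent $k$ can achieve with first action $u$ equals $Q_a(\pi,u)$, up to a positive factor independent of $u$.*
2. *The least such cost over all $u$ is attained by using, from time $t$ onward, the rule*

$$\hat g^k(a',\pi'):=\text{the least minimizer of }Q_{a'}(\pi',\cdot).\tag{5}$$

*Proof.* A *plan* $\sigma$ at time $t$ consists of an action $u$ and, if $t<T$, a plan $\sigma_{z,y}$ at time $t+1$ for each next observation $(z,y)$ of agent $k$. Every randomized continuation is a mixture of the finitely many plans.

Let $v_{a,\sigma}(\ell^{-k},x)$ be the expected remaining cost when the state is $x$, the other agents have memories $(a,\ell^{-k})$, and agent $k$ follows $\sigma$. Define

$$W(a,\ell^k,\sigma):=\sum_{\ell^{-k},x}F(a,\ell)[x]\,v_{a,\sigma}(\ell^{-k},x)\prod_{j\ne k}\chi^j(a,\ell^j).$$

The factor $\chi^k$ in (2) cancels on conditioning. Hence $W$ is the conditional cost of $\sigma$, up to a positive factor independent of $\sigma$. By faithfulness, $W(a,\ell^k,\sigma)=\xi(a,\ell^k)\eta_{a,\sigma}$ for a column vector $\eta_{a,\sigma}$. The first claim follows by letting $Q_a(\pi,u)$ be the minimum of $\pi\eta_{a,\sigma}$ over plans with first action $u$.

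Conditioning on one step gives

$$W(a,\ell^k,\sigma)=\bar c(a,\ell^k,u)+\sum_{z,y}W\big(az,\ell^k(u,y),\sigma_{z,y}\big),$$

where $\bar c$ is the contribution of $c_t$, and the sum is absent at $t=T$. By backward induction, the plan generated by (5) minimizes $W$ at every memory. At memories with $\xi=0$ this is automatic, because $W=0$ for all plans. ∎

### B. Dynamic Programming Decomposition

Fix a faithful filter of dimension $m_k$ for each agent $k$.

**Definition 4.** A *prescription* for agent $k$ is a map $\gamma^k:\Delta(m_k)\to\mathcal U^k$. A strategy is *structured* if $U_t^k=\Gamma_t^k(\Pi_t^k)$ for all $k$ and $t$, where the prescription $\Gamma_t^k$ is a deterministic function of $A_t$.

For a structured strategy, the *common information state* is the finitely supported distribution

$$\Pi_t^0:=\mathbb P^{\boldsymbol g}(X_t,\Pi_t^{1:K}\mid A_t).$$

Write $\pi=\pi^{1:K}$ and $\gamma(\pi)=(\gamma^k(\pi^k))_{k=1}^K$. For a finitely supported $\pi^0$, define

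$$\tilde c_t(\pi^0,\gamma):=\sum_{x,\pi}\pi^0(x,\pi)\,c_t(x,\gamma(\pi)),$$

$$\nu(x',\bar\pi,z):=\sum_{x,\pi,y}\pi^0(x,\pi)\,p_t(x',z,y\mid x,\gamma(\pi))\prod_k\mathbb I\big[\bar\pi^k=\phi_t^k\big(\pi^k,z,(\gamma^k(\pi^k),y^k)\big)\big].$$

The distribution $\nu$ depends only on $(t,\pi^0,\gamma)$.

**Lemma 2.** *Under a structured strategy, condition on a realization of $A_t$ for which $\Pi_t^0=\pi^0$ and $\Gamma_t^{1:K}=\gamma$. The expected cost at time $t$ is $\tilde c_t(\pi^0,\gamma)$. If $t<T$, then $Z_{t+1}=z$ has the marginal probability $\nu(z)$, and on this event $\Pi_{t+1}^0=\nu(\cdot\mid z)$.*

*Proof.* Under the conditioning, $(X_t,\Pi_t^{1:K})$ has law $\pi^0$, and the actions are $\gamma(\Pi_t^{1:K})$. This gives the cost. By (1) and (3), $(X_{t+1},\Pi_{t+1}^{1:K},Z_{t+1})$ has law $\nu$. The last claim is Bayes' rule. ∎

As in [2], we define value functions by

$$J_t(\pi^0):=\min_\gamma\Big\{\tilde c_t(\pi^0,\gamma)+\sum_{z:\,\nu(z)>0}\nu(z)J_{t+1}\big(\nu(\cdot\mid z)\big)\Big\},\tag{6}$$

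with the sum omitted at $t=T$. Only the values of $\gamma^k$ on the finite support of the $\pi^k$-marginal of $\pi^0$ matter, so the minimum exists. Among the minimizers, select one for which the sum of all these values, over all agents, is smallest. Let $\boldsymbol g^*$ be the structured strategy that uses the selected prescriptions.

**Theorem 2.** *For any faithful filters, the strategy $\boldsymbol g^*$ is optimal in Problem 1 and has the form*

$$U_t^k=g_t^{*k}(\Pi_t^k,\Pi_t^0),\qquad k=1,\dots,K,\quad t=0,\dots,T.\tag{7}$$

*On realizations of positive probability, $g_t^{*k}(\pi^k,\pi^0)$ is the least minimizer over $u$ of a function $Q_{t,\pi^0}^k(\pi^k,u)$ that is concave and piecewise linear in $\pi^k$.*

*In particular, if $\rho_T^k\le r$ for all $k$ and $T$, then we can take $\Pi_t^k\in\Delta(rd)$, with $\Pi_t^0$ a distribution on $\mathcal X\times\Delta(rd)^K$. These domains depend on neither $t$ nor $T$.*

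*Proof.* Start from any strategy and apply Lemma 1 at $t=0$ to agents $1,\dots,K$ in turn. The cost never increases. Since the filters do not depend on the strategy, each replacement preserves the form obtained for earlier agents. The final strategy is therefore structured.

For every structured strategy, Lemma 2 and backward induction give

$$\mathbb E\Big[\sum_{s=t}^Tc_s(X_s,U_s^{1:K})\,\Big|\,A_t\Big]\ge J_t(\Pi_t^0).\tag{8}$$

Equality holds for $\boldsymbol g^*$, which is thus optimal. Moreover, equality in (8) at a realization of $A_t$ forces the prescription used there to be a minimizer in (6).

Now let $a$ have positive probability under $\boldsymbol g^*$, with $|a|=t$, common information state $\pi^0$ and selected prescription $\gamma$. Apply Lemma 1 to agent $k$ against $\boldsymbol g^{*,-k}$, and replace its laws from time $t$ onward by (5). The new strategy is structured and uses $\hat\gamma^k:=\hat g^k(a,\cdot)$ at $a$.

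This replacement does not increase the conditional cost at any memory $(a,\ell^k)$. By (8), it cannot decrease the average of these costs. Hence both strategies attain the least conditional cost at every such memory of positive probability. It follows that $\gamma^k(\pi^k)$ minimizes $Q_a(\pi^k,\cdot)$ on the support, so $\hat\gamma^k\le\gamma^k$ there. It also follows that $(\hat\gamma^k,\gamma^{-k})$ is a minimizer in (6). The selection rule then forces $\hat\gamma^k=\gamma^k$ on the support.

We can therefore take $Q_{t,\pi^0}^k:=Q_a$ for any one such $a$. The last assertion follows from Theorem 1. ∎

**Remark 3.** Theorem 2 contains [5, Theorem 2]. In that model, include the private information of agent 2 in the state. By [5, Lemma 1], we can regard the prescription of agent 2 as its action. This action and the new accessible information form $Z_{t+1}$, and agent 2 has no private observation. The private observation of agent 1 is its new information.

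Then $F(a,\ell^1,\ell^2)$ vanishes unless $\ell^2$ is the single word recorded in $a$. Thus $\rho_T^2=1$ and $\rho_T^1\le d$. The filter (4) with $r=1$ is faithful for agent 1, and its normalized output is the private belief of [5]. For agent 2, the scalar filter $\mathbb I[b^2\text{ agrees with }z]$ is faithful and has a constant information state. Consequently, $\Pi_t^0$ is the second information state of [5], and (7) is their structural form. Remark 2 gives teams that satisfy our hypothesis without being nested.

## IV. Necessity of Bounded Rank

Any finite history can be encoded in one real number, so a lower bound on dimension must restrict how a statistic is used. We therefore bound the complexity of the decision rules themselves.

Fix $a$ with $|a|=t$, and suppose that all agents choose their actions uniformly at random before time $t$. At time $t$, agent $k$ makes a terminal decision $s\in\{-1,1\}$ at cost $s\,\varphi(L_t^{-k},X_t)$. A family of rules $\ell^k\mapsto s$ is *complete at $a$* if, for every $\varphi$ with values in $[-1,1]$, it contains a rule that is optimal given $A_t=a$.

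**Theorem 3.** *Every faithful filter for agent $k$ has dimension at least $\rho_T^k$. Every family that is complete at $a$ has Vapnik–Chervonenkis (VC) dimension at least $\operatorname{rank}C_a^k$. In particular, let $\zeta(\ell^k)\in\mathbb R^m$ be any statistic that does not depend on $\varphi$. If the signs of polynomials in $\zeta$ of degree at most $\delta$ form a complete family at $a$, then*

$$\binom{m+\delta}{\delta}\ge\operatorname{rank}C_a^k .$$

*Proof.* The first claim follows from the factorization of $C_a^k$ in Definition 3.

For the second, choose a maximal set of linearly independent rows of $C_a^k$. Under uniform randomization, the factors $\chi^j$ in (2) are positive constants. Each chosen row therefore has positive probability, and the conditional expectation of $\varphi$ there is a positive multiple of $(C_a^k\varphi)[\ell^k]$. By linear independence and scaling, some $\varphi$ with values in $[-1,1]$ gives these numbers any prescribed nonzero signs. The optimal decisions on the chosen rows are then unique. Hence a complete family realizes every sign pattern on them.

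Finally, thresholding a vector space of functions of dimension $N$ at zero gives a family of VC dimension at most $N$ [17]. The polynomials in question span a space of dimension at most $\binom{m+\delta}{\delta}$. ∎

**Remark 4.** For two agents, every $\varphi$ arises from one fixed terminal cost. Let the other agent choose $s'\in\{-1,1\}^{\mathcal X}$, and charge $s\,s'(X_t)$. A randomized law for $s'$ can have any conditional mean $\varphi$.

Thus Theorem 3 is a converse to the person-by-person step, which must work against every strategy of the other agent. It does not exclude simpler optimal strategies for a particular cost, or smaller statistics tailored to deterministic past strategies.

## V. Growth of the Coupling Rank

In this section the kernel (1) is time invariant, so $\rho_T^k$ is defined for all $T$. We fix an agent $k$ and write $n:=n_k$, $\rho_T:=\rho_T^k$ and $D:=d^2$. We now use $\ell$ for words of agent $k$ and $\bar\ell$ for joint words of the other agents.

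### A. Heavy Segments

Let $P(a,\ell,\bar\ell)$ be the product of the one-step matrices along these words. We extend it bilinearly to $P(a,e,q)$, where $e$ and $q$ are formal linear combinations of the words $\ell$ and $\bar\ell$, respectively.

Let $V\subseteq\mathbb R^d$ be the span of all vectors $F(a,\ell,\bar\ell)$. The spans obtained from $|a|\le t$ increase strictly until they stabilize. Hence $V$ has a basis of such vectors with $|a|\le d-1$. The space $V$ is invariant, and we regard every $P$ as an operator on $V$, acting on the right.

For common words $\alpha$ and $\beta$, set

$$V_\alpha:=\sum_{\ell,\bar\ell}VP(\alpha,\ell,\bar\ell),\qquad N_\beta:=\{v\in V:\ vP(\beta,\ell,\bar\ell)=0\text{ for all }\ell,\bar\ell\}.$$

These definitions give

$$V_{\alpha'\alpha}\subseteq V_\alpha,\quad N_\beta\subseteq N_{\beta\beta'},\quad V_\alpha P(\omega,e,q)\subseteq V_{\alpha\omega},\quad N_{\omega\beta}P(\omega,e,q)\subseteq N_\beta.\tag{9}$$

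**Definition 5.** A *segment* of $a$ is an occurrence of a word $\omega$ in $a$, specified by a triple $(\alpha,\omega,\beta)$ with $a=\alpha\omega\beta$. Its *local rank* is the codimension of

$$\mathcal N:=\{e:\ V_\alpha P(\omega,e,\bar\ell)\subseteq N_\beta\text{ for all }\bar\ell\}.$$

The segment is *heavy* if its local rank exceeds $D$.

By (9), shortening the surrounding words cannot decrease the local rank. Since $\mu\in V$, the local rank of the whole word $a$ is at least $\operatorname{rank}C_a^k$.

We will use a linear analogue of Bondy's theorem on induced subsets [18]. Let $\mathcal W$ be a vector space of real functions on a finite product of finite sets. The *contraction* of coordinate $i$ by weights $q$ sends $f$ to $\sum_sq(s)f(\dots,s,\dots)$, with $s$ in position $i$. Call coordinate $i$ *removable* if some contraction of it is injective on $\mathcal W$. In that case, every $q$ outside the zero set of a nonzero polynomial gives an injective contraction.

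**Lemma 3.** *If $\mathcal W\ne0$, at most $\dim\mathcal W-1$ coordinates are not removable.*

*Proof.* We use induction on $\dim\mathcal W$. Suppose that coordinate $i$ is not removable, and choose a contraction of it that is nonzero on $\mathcal W$. Its kernel $\mathcal W'$ and image $\mathcal W''$ are both nonzero. This is impossible in dimension one, which settles the base case.

Suppose that $j\ne i$ is removable for both $\mathcal W'$ and $\mathcal W''$. Choose one contraction of $j$ that is injective on both, and suppose that it annihilates $f\in\mathcal W$. The two contractions commute, so the image of $f$ in $\mathcal W''$ is zero. Hence $f\in\mathcal W'$, and then $f=0$. Thus $j$ is removable for $\mathcal W$.

The number of coordinates that are not removable is therefore at most $1+(\dim\mathcal W'-1)+(\dim\mathcal W''-1)=\dim\mathcal W-1$. ∎

**Lemma 4.** *If $a$ has $h$ disjoint heavy segments, then $\rho_{|a|+d-1}\ge(h+1)/D$.*

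*Proof.* We may assume that $h\ge1$. Let $\mathcal W$ be spanned by the functions $\bar\ell\mapsto(vP(a,\ell,\bar\ell))[x]$, over all $v\in V$, $\ell$ and $x$. It is nonzero because a heavy segment exists. View $\bar\ell$ as a tuple with one coordinate for each of the $h$ segments and each gap.

Suppose that the coordinate of a segment $(\alpha,\omega,\beta)$ is removable using $q$, and let $P(\omega,e,q)=0$. Every function

$$(\bar\ell_1,\bar\ell_2,\bar\ell_3)\mapsto\big(vP(\alpha,\ell_1,\bar\ell_1)P(\omega,e,\bar\ell_2)P(\beta,\ell_3,\bar\ell_3)\big)[x]$$

lies in $\mathcal W$ and has zero contraction, so it vanishes. This means that $e\in\mathcal N$. The linear map $e\mapsto P(\omega,e,q)$ has rank at most $D$, so the segment is not heavy. Lemma 3 now gives $\dim\mathcal W\ge h+1$.

To bound this dimension, let $v$ range over a basis $F(a_i,\ell_i,\bar\ell_i)$ of $V$ with $|a_i|\le d-1$. For fixed $i$ and $x$, the corresponding generators of $\mathcal W$ are the rows of a submatrix of $C_{a_ia}^k$. There are at most $D$ pairs $(i,x)$, so $\dim\mathcal W\le D\rho_{|a|+d-1}$. ∎

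### B. Repeating a Heavy Segment

**Definition 6.** A triple $(\alpha,\omega,\beta)$, with $w:=\alpha\omega\beta$, is a *pump* if the segment $(w^d\alpha,\omega,\beta w^d)$ is heavy.

The spaces $V_{w^i}$ decrease with $i$, and the spaces $N_{w^i}$ increase. Each term determines the next by a fixed rule, so both chains are constant from $i=d$ onward. Hence $V_{w^i\alpha}\supseteq V_{w^d\alpha}$ and $N_{\beta w^j}\subseteq N_{\beta w^d}$ for all $i,j\ge0$. For a pump, it follows that

$$w^h\text{ has }h\text{ disjoint heavy segments for every }h.\tag{10}$$

The next proof uses the method of finding a factor of stable rank in a matrix product [19], together with the exterior algebra argument found in [20], [21].

**Lemma 5.** *If some word $a$ has $h_0:=2^{D(D+3)}$ disjoint heavy segments, then a pump exists.*

*Proof.* Fix a basis of $V$. For each common word $\omega$, consider the linear map

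$$E_\omega:R\mapsto\sum_{\ell,\bar\ell}P(\omega,\ell,\bar\ell)^{\top}R\,P(\omega,\ell,\bar\ell)$$

on square matrices of order $\dim V$. The map $E_{\omega\omega'}$ is $E_\omega$ followed by $E_{\omega'}$. Within this proof, the rank, image and kernel of a word are those of its map. The rank is at most $D$ and cannot increase when the word is extended on either side.

The image of $\omega$ determines $V_\omega$, which is the span of the rows of the matrices in that image. Indeed, all these rows lie in $V_\omega$, and those of $E_\omega(I)$ span it. The kernel determines $N_\omega=\{v:E_\omega(v^\top v)=0\}$.

Cut $a$ into $h_0$ consecutive pieces, each containing a heavy segment. Make them the leaves of a complete $2^{D+3}$-ary tree of depth $D$, and label each node by the concatenation of its leaves. The root has positive rank. Starting there, move to a child of larger rank whenever one exists. Fewer than $D$ moves are possible. We therefore stop at an internal node whose children all have the same rank $\varrho$ as that node.

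Group its first $3(2^D+1)$ children into consecutive triples, with concatenations $w_1,\dots,w_{2^D+1}$. Let $\mathcal I_j$ and $\mathcal K_j$ be the image and kernel of $w_j$. Every word $w_i\cdots w_j$ has rank $\varrho$, so it has image $\mathcal I_j$ and kernel $\mathcal K_i$. For the same reason, $\mathcal I_j\cap\mathcal K_{j+1}=0$.

We claim that $\mathcal I_j\cap\mathcal K_i=0$ for some $i\le j$. Let $\iota_j$ and $\vartheta_i$ be the exterior products of bases of $\mathcal I_j$ and $\mathcal K_i$. Then $\iota_j\wedge\vartheta_i$ has top degree, and it is nonzero exactly when $\mathcal I_j\cap\mathcal K_i=0$. If the claim fails, the matrix $(\iota_j\wedge\vartheta_{i+1})_{i,j=1}^{2^D}$ is triangular with nonzero diagonal. This gives $2^D$ independent vectors $\iota_j$ in a space of dimension at most $\binom D\varrho<2^D$, a contradiction.

For such $i$ and $j$, all positive powers of $w:=w_i\cdots w_j$ have rank $\varrho$. Choose a heavy segment $\omega$ of $a$ inside the middle child of $w_i$, and write $w=\alpha\omega\beta$. Both $\alpha$ and $\beta$ contain a whole child and lie within $w$, so both have rank $\varrho$. The words $w^d\alpha$ and $\beta w^d$ also have rank $\varrho$, because they contain $w$ and lie within $w^{d+1}$.

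Consequently, $w^d\alpha$ has the same image as $\alpha$, and $\beta w^d$ has the same kernel as $\beta$. Thus $V_{w^d\alpha}=V_\alpha$ and $N_{\beta w^d}=N_\beta$. The segment $(\alpha,\omega,\beta)$ is heavy by (9), so it is a pump. ∎

### C. The Bounded Case

**Lemma 6.** *If no pump exists, then for all $T$,*

$$\rho_T\le D^2\big[(2D^2)^{D^2+3D+1}\,n\big]^{d-1}.$$

*Proof.* *Step 1: A nilpotent ideal.* Let $\mathfrak A$ be the algebra spanned by all operators $P(a,\ell,\bar\ell)$, including the identity. Consider its two-sided ideal

$$\mathfrak J:=\{R\in\mathfrak A:\operatorname{tr}(RR')=0\text{ for all }R'\in\mathfrak A\}.$$

All positive powers of an element of $\mathfrak J$ have trace zero, so the element is nilpotent. By Levitzki's theorem, a multiplicative semigroup of nilpotent matrices is simultaneously strictly triangularizable [22]. Hence $\mathfrak J^d=0$.

We claim that, for every common word $\omega$,

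$$\operatorname{codim}\{e:P(\omega,e,\bar\ell)\in\mathfrak J\text{ for all }\bar\ell\}\le D^2.\tag{11}$$

Choose a basis $R_i=P(\beta_i,\ell_i,\bar\ell_i)$ of $\mathfrak A$, which has at most $D$ elements. Fix $i$ and put $w=\omega\beta_i$. Since there is no pump, the space $\mathcal N$ of the segment $(w^d,\omega,\beta_iw^d)$ has codimension at most $D$.

For $e$ in this space and any $\bar\ell$, put $R=P(\omega,e,\bar\ell)R_i$. The operator $R^d$ maps $V$ into $V_{w^d}$. Next, $P(\omega,e,\bar\ell)$ maps $V_{w^d}$ into $N_{\beta_iw^d}$, which $R_iR^d$ annihilates. Thus $R^{2d+1}=0$ and $\operatorname{tr}R=0$. Intersecting these spaces over $i$ proves (11).

*Step 2: Joining segments.* Let $S_0:=V$, and let $S_{i+1}$ be the span of $S_i\mathfrak J$. These spaces are decreasing and $\mathfrak A$-invariant, and $S_i=0$ for $i\ge d$. Fix a nonempty word $a$. For a segment $(\alpha,\omega,\beta)$ of $a$, let $\mathcal N_j(\omega)$ consist of all $e$ such that

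$$(V_\alpha\cap S_i)P(\omega,e,\bar\ell)\subseteq(V_{\alpha\omega}\cap S_{i+j})+N_\beta\quad\text{for all }i\ge0\text{ and all }\bar\ell.$$

These spaces decrease with $j$. The space $\mathcal N_0$ contains every $e$, and $\mathcal N_d=\mathcal N$. Put $s_j(\omega):=\operatorname{codim}\mathcal N_{j+1}(\omega)$ for $0\le j<d$. Then $s_j$ is nondecreasing in $j$, $s_{d-1}$ is the local rank, and $s_0\le D^2$ by (11).

For adjacent segments $\omega$ and $\omega'$, composing the defining inclusions and using (9) gives

$$\mathcal N_i(\omega)\otimes\mathcal N_j(\omega')\subseteq\mathcal N_{i+j}(\omega\omega').$$

Choose a basis adapted to the chain $\mathcal N_i(\omega)$. At most $s_i(\omega)$ of its vectors lie in $\mathcal N_i\setminus\mathcal N_{i+1}$. If $i\le j$, the tensor product of such a vector with $\mathcal N_{j+1-i}(\omega')$ lies in $\mathcal N_{j+1}(\omega\omega')$. The same holds for a basis vector in $\mathcal N_{j+1}(\omega)$ with any second factor. Counting codimensions yields

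$$s_j(\omega\omega')\le\sum_{i=0}^js_i(\omega)\,s_{j-i}(\omega').\tag{12}$$

Call a segment *$\theta$-bounded* if $s_j\le D^2\theta^j$ for all $j<d$. The union of two adjacent $\theta$-bounded segments is $2D^2\theta$-bounded. For $j=0$ this follows from (11). For $j\ge1$ it follows from (12), since $(j+1)D^4\theta^j\le D^2(2D^2\theta)^j$.

*Step 3: Decomposing the word.* Scan $a$ from the left, repeatedly cutting off the shortest heavy segment that starts at the current position, as long as one exists. By Lemma 5, there are fewer than $h_0$ cuts. Each removed segment consists of a possibly empty segment that is not heavy, followed by one letter. The remainder is not heavy.

Thus $a$ splits into fewer than $2h_0$ pieces, each of which is a single letter or is not heavy. Every piece has local rank at most $\max(n,D)$ and satisfies (11), so it is $n$-bounded. Joining neighboring pieces in pairs recovers $a$ within $\log_2(2h_0)=D^2+3D+1$ rounds. Step 2 gives the stated bound for $s_{d-1}(a)$, which is at least $\operatorname{rank}C_a^k$. ∎

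### D. Implementation

It remains to search for a pump. We reduce this search to the basis computation used in testing equivalence of probabilistic automata [23]. When $\mu$ and the kernel are rational, let $M$ be the bit length of their explicit tables.

**Lemma 7.** *There is a number $\lambda=2^{\operatorname{poly}(d)}$, depending only on $d$, such that if a pump exists, then one exists with $|w|\le3\lambda$. For rational data, its existence can be decided in time $M^{\operatorname{poly}(d)}$.*

*Proof.* Fix a basis of $V$. The local rank of $(w^d\alpha,\omega,\beta w^d)$ is the rank of the matrix with entries

$$\big[P(w^d\alpha,\ell_1,\bar\ell_1)\,P(\omega,\ell,\bar\ell_2)\,P(\beta w^d,\ell_3,\bar\ell_3)\big]_{i,i'}.$$

Its rows are indexed by $\ell$, and its columns by all remaining data. The triple is a pump exactly when some minor of order $D+1$ is nonzero.

Such a minor is specified by $D+1$ index pairs $(i,i')$ and by private words. Each column needs one joint private word for each of the $2d+1$ copies of $w$, and each row needs one further word. Pad all these words to joint words of length $|w|$, and write them as $\tau:=(2d+2)(D+1)$ parallel tracks above $w$. This gives three words $\hat\alpha,\hat\omega,\hat\beta$ over a finite alphabet $\Sigma$. Conversely, any three words over $\Sigma$ and any index pairs specify such a determinant, possibly with repeated rows or columns.

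For a letter of $\Sigma$ with common component $z$, form the $\tau^2$ matrices $P(z,b^k,b^{-k})$ in which $b^k$ comes from one track and $b^{-k}$ from a possibly different track. Let $\Phi$ be their block diagonal sum, and extend $\Phi$ multiplicatively to words.

For fixed index pairs, the determinant is a fixed polynomial in $\Phi(\hat\alpha)$, $\Phi(\hat\omega)$ and $\Phi(\hat\beta)$. It is homogeneous of degree $\delta:=(2d+1)(D+1)$ in each. Hence it is a trilinear form in the corresponding values of $\Psi:=\Phi^{\otimes\delta}$.

The map $\Psi$ is multiplicative, and its values span a space of dimension at most $\lambda:=(d\tau^2)^{2\delta}$. Starting with the empty word, append letters to retained words, and retain a new word whenever its image enlarges the span. At termination, the span is closed under multiplication by the image of every letter, so it contains all values of $\Psi$. There are at most $\lambda$ retained words, each of length less than $\lambda$.

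By trilinearity, if any determinant is nonzero, then one is nonzero on a triple of retained words. This proves the length bound. To decide existence, test all these triples and all of the at most $D^{D+1}$ choices of index pairs. We have $|\Sigma|\le M^{\operatorname{poly}(d)}$, and all matrix orders, word lengths and bit lengths are polynomial in $M$ and $\lambda$. Exact rational linear algebra gives the stated running time. ∎

**Theorem 4.** *There is a constant $\kappa_d=2^{\operatorname{poly}(d)}$, depending only on $d$, with the following property. For every time-invariant team with $d$ states and every agent $k$, exactly one of these alternatives holds:*

- *(a) $\rho_T^k\le\kappa_d\,n_k^{d-1}$ for all $T$;*
- *(b) $\rho_T^k\ge T/\kappa_d$ for all $T$.*

*For rational data, the alternative can be decided in time $M^{\operatorname{poly}(d)}$. The exponent $d-1$ in (a) and the linear order in (b) cannot be improved, even for two agents.*

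*Proof.* Set

$$\kappa_d:=\max\big\{D^2(2D^2)^{(d-1)(D^2+3D+1)},\ 3D\lambda+d\big\}.$$

If there is no pump, Lemma 6 gives (a). Otherwise, Lemma 7 gives a pump with $1\le|w|\le3\lambda$. For $T\ge d-1$, apply (10) and Lemma 4 with $h=\lfloor(T-d+1)/|w|\rfloor$. We obtain $\rho_T\ge(T-d+1)/(3D\lambda)$. Together with $\rho_T\ge1$, this gives (b) for all $T$. The alternatives are incompatible, and Lemma 7 decides between them.

For sharpness in (a), take two agents with $n$ actions each and no observations. Let $X_0=0$. Set $X_{t+1}=\min(X_t+1,d-1)$ if the actions agree, and $X_{t+1}=0$ otherwise. A row of the coupling matrix depends only on the last $d-1$ actions, so the rank is at most $n^{d-1}$. At $t=d-1$, the columns with $x=d-1$ form an identity matrix of that order.

For sharpness in (b), take an uncontrolled state that starts at $0$ and moves to the absorbing state $1$ with probability $1/2$ at each step. Two agents observe it through independent binary symmetric channels with error probability $1/4$, and there is no common observation.

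By time $t$ there are $t+1$ possible state trajectories. Given trajectory $s$, the two private records are independent with the same law $f_s$. The vectors $f_s$ are distinct rows of a Kronecker power of an invertible matrix, so they are linearly independent. All columns of the coupling matrix lie in the span of their transposes. Summing the columns over $x$ gives $\sum_s\mathbb P(s)f_s^\top f_s$, which has rank $t+1$. Hence $\rho_T=T+1$. ∎

**Remark 5.** For a rational time-invariant team, Theorems 1, 3 and 4 decide whether all agents have faithful filters of dimension independent of the horizon. If they do, (7) holds with $m_k\le d\kappa_dn_k^{d-1}$. This bound does not depend on the number of agents or on the alphabets of the other agents. If they do not, the faithful filters of some agent need dimension at least $T/\kappa_d$.

## VI. Conclusions

We extended the structural theorem for nested accessible information to all finite teams with perfect recall and bounded coupling rank. This rank determines the least dimension of a faithful linear filter to within a factor of $d$. For time-invariant dynamics it is either bounded or grows at least linearly, and for rational data the two cases can be distinguished algorithmically.

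As in [5], the common information state is a distribution over beliefs, and we do not claim that the dynamic program can be solved efficiently. Data shared by some but not all agents can make the rank unbounded, so our results do not subsume hierarchical sharing with three or more agents [7]. Combining the rank condition with such hierarchies is one direction for further work. Another is to determine whether boundedness can be decided in time polynomial in $d$.
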